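# EXACT GITTINS INDICES FOR NON-GAUSSIAN REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Ryzhov (2016) identified the level curves of the Gittins index, for a Bayesian bandit with increasing pure-jump rewards, as free boundaries of a partial integro-differential equation (PIDE). We solve this free-boundary problem for every regular exponential family of driftless subordinators, and for a class of priors that contains the conjugate ones. An explicit recursion generates a series in inverse powers of the sample size. We prove that the series is Borel summable, that its sum gives the optimal boundary exactly for all large sample sizes, and that the rest of the boundary is the analytic continuation of this sum. We also establish smooth fit, uniqueness, and analyticity of the value function up to the boundary. For exponential and Poisson rewards with gamma priors, the sum is a convergent factorial series.

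*Keywords:* Gittins index; optimal learning; subordinator; free boundary; Borel summation

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G51, 35R35, 40G10

## 1. Introduction

In optimal learning, each decision both earns a reward and reveals something about the distribution of later rewards. The basic model is the multi-armed bandit with independent arms and discounted rewards, where it is optimal to play an arm of largest Gittins index (Gittins *et al.* (2011)). Finding the index, however, requires the solution of an optimal stopping problem. When the unknown parameter has a continuous prior, this problem is not time-homogeneous and has no terminal date from which to work backward.

The explicit indices known for jump processes come from time-homogeneous models. Keller and Rady (2010) and Cohen and Solan (2013) treated two-point priors. Kaspi and Mandelbaum (1995) and Noba *et al.* (2026) treated arms whose state is a Lévy process with known law. For conjugate priors in discrete time, Gittins and Wang (1992) and Yu (2011) proved monotonicity properties. For Brownian rewards there are asymptotic approximations (Chang and Lai (1987), Brezzi and Lai (2002)), in a tradition that goes back to the boundary expansions of Breakwell and Chernoff (1964). An asymptotic expansion does not by itself determine the boundary at any finite time.

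The closest work to ours is that of Ding and Ryzhov (2016). They interpolated non-Gaussian rewards by a conditional Lévy process. Their Theorem 3.1 states that the value function satisfies a PIDE above an unknown curve and vanishes on that curve. The derivation takes differentiability of the value function for granted, and the two conditions do not determine the curve (see Section 2.2). Their computations therefore start from an approximation at a large sample size, and they single out the choice of this starting point as the main difficulty.

We determine the curve. We work with natural exponential families, the standard models in which elapsed time and total reward are sufficient statistics. These include both examples of Ding and Ryzhov. Our results are as follows.

1. The value function is continuously differentiable. With smooth fit and a growth condition added, the free-boundary problem has exactly one solution.

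2. For large sample size $t$, the total reward at which the index equals $r$ is exactly
$$b(t)=rt-\beta+\int_0^\infty e^{-pt}\sum_{n\ge1}\frac{\eta_n\,p^{n-1}}{(n-1)!}\,dp .$$
Here $\beta$ is explicit, each $\eta_n$ results from finitely many algebraic operations, and the power series is continued analytically along the positive axis.

3. The whole boundary is real analytic, so the numbers $\eta_n$ determine it at every sample size. No smoothness of the Lévy measure is needed.

4. In the gamma-exponential and gamma-Poisson models, the integral is the sum of a convergent factorial series.

To our knowledge, no exact representation of the index was previously available for either of these two models. The nearest regularity theorem we know is that of Ros-Oton and Torres-Latorre (2021), who obtained $C^{1,\alpha}$ free boundaries for symmetric stable-like operators of order less than one.

Several tools are borrowed. The verification argument is of the usual kind (Peskir and Shiryaev (2006)). Contraction in exponentially weighted convolution algebras follows Costin (1998) and Costin and Tanveer (2007). Our change of unknown at the boundary is of the type introduced by Alinhac (1989). Bounding the speed of the boundary from below, and treating the jumps as a lower-order term, parallels Ros-Oton and Torres-Latorre (2021). Propagation of analyticity with a shrinking radius is familiar from hyperbolic systems (Alinhac and Métivier (1984)).

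## 2. Optimal learning with subordinator rewards

Section 2.1 describes the rewards and the beliefs. Section 2.2 recalls the stopping problem and its PIDE.

### 2.1. Learning models

Let $\nu\ne0$ be a measure on $(0,\infty)$ with $\int(z\wedge1)\,\nu(dz)<\infty$, and put
$$\psi(\theta)=\int(e^{\theta z}-1)\,\nu(dz),\qquad \Theta=\{\theta\in\mathbb R:\psi(\theta)<\infty\}.$$
Under $\mathbb P_\theta$, the cumulative reward $(X_s)$ is a driftless subordinator with Lévy measure $e^{\theta z}\nu(dz)$ and mean rate $\psi'(\theta)$. Let $(\mathcal F_s)$ be its right-continuous natural filtration. On $\mathcal F_s$, the density of $\mathbb P_\theta$ with respect to $\mathbb P=\mathbb P_0$ is $e^{\theta X_s-s\psi(\theta)}$.

A knowledge state $(t,x)\in(0,\infty)^2$ represents the belief
$$\pi_{t,x}(d\theta)=\frac{e^{\theta x-t\psi(\theta)}\rho(\theta)\,d\theta}{Z(t,x)},\qquad Z(t,x)=\int_\Theta e^{\theta x-t\psi(\theta)}\rho(\theta)\,d\theta .$$
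After $s$ further units of observation, the state is $\Xi_s=(t+s,x+X_s)$. The following assumption holds throughout.

**Assumption 2.1.** *The interval $\Theta$ is open. The function $\rho$ is positive and real analytic on $\Theta$, and $\rho,\rho',\rho''$ are bounded.*

Then $\psi'$ is an increasing bijection from $\Theta$ onto $(0,\infty)$, and $\psi\to\infty$ at the right end of $\Theta$. Hence $Z$ and the posterior mean $m(t,x)=\int\psi'\,d\pi_{t,x}$ are finite and analytic on the open quadrant.

A constant $\rho$ gives the conjugate priors, for which integration by parts yields $m=x/t$. Two cases are of particular interest.

- In the *gamma-exponential* model, $\nu(dz)=z^{-1}e^{-z}dz$. The parameter $\lambda=1-\theta$ has a gamma distribution with shape $t+1$ and rate $x$.
- In the *gamma-Poisson* model, $\nu=\delta_1$. The parameter $\lambda=e^\theta$ has a gamma distribution with shape $x$ and rate $t$.

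Nonconjugate priors are also allowed. For example, a Gaussian $\rho$ corresponds to a lognormal prior on a Poisson rate.

### 2.2. Review of the free-boundary problem

Fix a discount rate $c>0$ and a retirement reward $r>0$. With $\mathbb P^{t,x}=\int\mathbb P_\theta\,\pi_{t,x}(d\theta)$, define
$$V(t,x)=\sup_\tau\mathbb E^{t,x}\int_0^\tau e^{-cs}\big(m(\Xi_s)-r\big)\,ds .$$
We write $V_r$ when $r$ varies. The Gittins index $R(t,x)$ is the least $r$ for which $V_r(t,x)=0$. Set
$$b(t)=\sup\{x>0:V(t,x)=0\},\qquad t_*=\inf\{t>0:b(t)>0\},$$
where $\sup\emptyset=0$.

The predictive jump measure is $\bar\nu_{t,x}(dz)=Z(t,x+z)\nu(dz)/Z(t,x)$. In our coordinates, the problem of Ding and Ryzhov (2016, Theorem 3.1) is
$$V_t+\int[V(t,x+z)-V(t,x)]\,\bar\nu_{t,x}(dz)=cV-(m-r),\qquad x>b(t), \tag{2.1}$$
together with $V(t,b(t))=0$.

These conditions do not identify the index. Since $m(\Xi_s)$ is a martingale and all jumps are upward, they are also satisfied by $(m-r)^+/c$ with the myopic boundary $\{m=r\}$.

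## 3. The Gittins boundary as a Borel sum

We first add conditions that force uniqueness. We then define the series and state the main theorem.

### 3.1. Regular solutions

Tilting $\nu$ exponentially and translating $\theta$ leaves the model unchanged, as does multiplying $\rho$ by a constant. We therefore normalize so that
$$\psi'(0)=r,\qquad \rho(0)=\frac{\sigma}{\sqrt{2\pi}},\qquad\text{where }\sigma^2=\psi''(0).$$
The generator of $X$ under $\mathbb P$ is $\mathcal A=K\partial$, where
$$\mathcal Af(x)=\int[f(x+z)-f(x)]\,\nu(dz),\qquad Kf(x)=\int_0^\infty f(x+z)\,\nu(z,\infty)\,dz .$$
On bounded functions, $K$ has norm $r$. Define
$$H(t,x)=Z(m-r)=\int_\Theta(\psi'(\theta)-r)\,e^{\theta x-t\psi(\theta)}\rho(\theta)\,d\theta .$$
This function is holomorphic for $\operatorname{Re}t>0$, $\operatorname{Re}x>0$, and $\partial_t+\mathcal A$ annihilates both $H$ and $Z$. The numbers $\theta$, $\psi(\theta)$ and $\psi'(\theta)-r$ have the same sign, so $H_x>0>H_t$.

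A change of measure gives
$$u:=ZV=\sup_\tau\mathbb E\int_0^\tau e^{-cs}H(\Xi_s)\,ds. \tag{3.1}$$
Thus $u$ is nondecreasing in $x$ and nonincreasing in $t$, and $b$ is nondecreasing. With $w=cu-H$, equation (2.1) is equivalent to each of
$$u_t+\mathcal Au-cu+H=0,\qquad w_t+\mathcal Aw-cw=0. \tag{3.2}$$

**Definition 3.1.** A pair $(\tilde b,\tilde V)$ is a *regular solution* on $(t_0,\infty)$ if:

- $\tilde b$ is positive and continuous, and $\tilde V\in C^1((t_0,\infty)\times(0,\infty))$;
- $\tilde V$ vanishes for $x\le\tilde b(t)$ and satisfies (2.1) for $x>\tilde b(t)$;
- $\tilde w=cZ\tilde V-H$ and $\tilde w_x$ are bounded on $\{t\ge t_1,\ x\ge\tilde b(t)\}$ for every $t_1>t_0$.

**Lemma 3.1.** *A regular solution on $(t_0,\infty)$ coincides there with $(b,V)$. If one exists, then for $t>t_0$ the time $\tau=\inf\{s\ge0:x+X_s\le b(t+s)\}$ is optimal, and*
$$\nabla u(t,x)=\mathbb E\int_0^\tau e^{-cs}\nabla H(\Xi_s)\,ds. \tag{3.3}$$
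*Moreover,*
$$m(t,x)-r+\int V(t,x+z)\,\bar\nu_{t,x}(dz)\le0\qquad\text{for }x\le b(t), \tag{3.4}$$
*with equality at $x=b(t)$.*

*Proof.* For any stopping time $\tau$ we have $1-\mathbb E_\theta e^{-c\tau}=c\,\mathbb E_\theta\int_0^\tau e^{-cs}ds$. Integrating over $\theta$ shows that, for $\mathcal H=H$ or $H_x$,
$$\mathcal H(t,x)-\mathbb E[e^{-c\tau}\mathcal H(\Xi_\tau);\tau<\infty]=c\,\mathbb E\int_0^\tau e^{-cs}\mathcal H(\Xi_s)\,ds. \tag{3.5}$$

Let $\tilde u=Z\tilde V$, take $x>\tilde b(t)$, and define $\tau$ using $\tilde b$. Since $X$ has no negative jumps, $\Xi_\tau$ lies on the curve when $\tau<\infty$. Dynkin's formula and the boundedness of $\tilde w$ give, for $\varepsilon\ge0$,
$$\tilde w(t,x+\varepsilon)=\mathbb E[e^{-c\tau}\tilde w(t+\tau,\tilde b(t+\tau)+\varepsilon);\tau<\infty].$$
We may differentiate at $\varepsilon=0+$ because $\tilde w_x$ is bounded. On the curve, $\tilde w=-H$ and $\tilde w_x=-H_x$. By (3.5),
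$$\tilde u=\mathbb E\int_0^\tau e^{-cs}H(\Xi_s)\,ds\le u,\qquad \tilde u_x=\mathbb E\int_0^\tau e^{-cs}H_x(\Xi_s)\,ds>0 .$$
So $\tilde u$ is nondecreasing in $x$, and is positive exactly above the curve.

The expression $\tilde u_t+\mathcal A\tilde u-c\tilde u+H$ vanishes above the curve, and on it by continuity. On and below the curve it equals $\int\tilde u(t,x+z)\,\nu(dz)+H(t,x)$, which increases with $x$. It is therefore nonpositive everywhere.

Apply the change-of-variable formula to the $C^1$ function $\tilde u\ge0$. For any stopping time $\tau'$ and a localizing sequence $(\tau_n)$,
$$\tilde u\ge\mathbb E\int_0^{\tau'\wedge\tau_n}e^{-cs}H(\Xi_s)\,ds .$$
Since $\sup_s\mathbb E|H(\Xi_s)|<\infty$, dominated convergence gives $\tilde u\ge u$. This proves everything except (3.3).

For (3.3), keep the optimal $\tau$ fixed as a functional of $X$, and vary the starting point in (3.1). The resulting smooth function touches $u$ from below at $(t,x)$, so the two gradients agree there. □

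### 3.2. Solution of the free-boundary problem

The function $\kappa(\theta)=\psi(\theta)-r\theta$ is strictly convex, has minimum $\kappa(0)=0$, and tends to infinity at both ends of $\Theta$. For $p>0$, let $\theta_-(p)<0<\theta_+(p)$ be the roots of $\kappa=p$. Put
$$\Phi=-\theta_-,\qquad \varphi=\Phi(c),\qquad \beta=\frac1\varphi+\frac{\rho'(0)}{\rho(0)} .$$

We have $\theta_\pm(p)=\vartheta(\pm\sqrt p)$, where $\vartheta$ is the analytic inverse of $\operatorname{sgn}(\theta)\sqrt{\kappa(\theta)}$ and $\vartheta'(0)=\sqrt2/\sigma$. We can therefore define polynomials $g_n$ and $P_j$ by the following expansions at $p=0$:
$$\Delta(p,\xi):=\rho(\theta_-)e^{\theta_-(\xi-\beta)}-\rho(\theta_+)e^{\theta_+(\xi-\beta)}=\sum_{n\ge0}\frac{g_n(\xi)\,p^{n+1/2}}{\Gamma(n+3/2)},$$
$$e^{-\xi\Phi(c+p)}=e^{-\varphi\xi}\sum_{j\ge0}P_j(\xi)\,p^j .$$
Our normalization gives $g_0(\xi)=1/\varphi-\xi$.

Let $(\cdot)_j$ denote the rising factorial, and let $a_0=1/\varphi$. Form the series
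$$D(t,\xi)=e^{-\varphi\xi}\sum_{n,j\ge0}a_n\,(n+\tfrac32)_j\,P_j(\xi)\,t^{-n-j}-\sum_{n\ge0}g_n(\xi)\,t^{-n}. \tag{3.6}$$
We define $a_n$ and $\eta_n$ for $n\ge1$ by the following identities of formal series in $1/t$:
$$D\Big(t,\sum_{n\ge1}\eta_nt^{-n}\Big)=0,\qquad D_\xi\Big(t,\sum_{n\ge1}\eta_nt^{-n}\Big)=0. \tag{3.7}$$
The constant term of $D$ is $\varphi\xi^2/2+O(\xi^3)$. Up to terms involving only unknowns of smaller index, the coefficients of $t^{-n}$ in (3.7) are therefore $a_n$ and $\varphi(\eta_n-a_n)$. So (3.7) is an explicit recursion. Its first step is
$$a_1=g_1(0),\qquad \eta_1=g_1(0)+\frac{g_1'(0)}{\varphi}+\frac{3\Phi'(c)}{2\varphi^2}. \tag{3.8}$$

**Theorem 3.1.** *Under Assumption 2.1, $t_*<\infty$ and the following statements hold.*

(i) *The pair $(b,V)$ is the unique regular solution on $(t_*,\infty)$. For $t>t_*$, we have $R(t,x)\le r$ if and only if $x\le b(t)$, and $R(t,b(t))=r$.*

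(ii) *The series $\hat\eta(p)=\sum_{n\ge1}\eta_np^{n-1}/(n-1)!$ converges near $0$ and continues analytically along $[0,\infty)$. There is $T<\infty$ such that*
$$b(t)=rt-\beta+\int_0^\infty e^{-pt}\hat\eta(p)\,dp,\qquad t>T, \tag{3.9}$$
*with an absolutely convergent integral.*

(iii) *On all of $(t_*,\infty)$, the function $b$ is real analytic and $b'>0$. In particular, $b$ is the analytic continuation of (3.9). The function $V$ is real analytic on $\{t>t_*,\ x\ge b(t)\}$, up to the boundary, and $V_{xx}(t,b(t)+)>0$.*

The last inequality shows that $V$ is never $C^2$ across the boundary. By Watson's lemma, (3.9) also gives the complete expansion $b(t)\sim rt-\beta+\sum_n\eta_nt^{-n}$, which may be differentiated term by term.

For the proof, let $C^j$ denote the Banach space of functions on $[0,\infty)$ that are bounded and continuous together with their first $j$ derivatives. Call $(t_0,\infty)$ an *analytic interval* if $(b,V)$ is a regular solution on it, $b$ is analytic there, and
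$$W(t,y)=e^{-ct}w(t,b(t)+y),\qquad y\ge0,$$
is an analytic function of $t$ with values in $C^2$.

*Proof of Theorem 3.1.* Proposition 5.1 below proves (ii) and provides an analytic interval. Let $(t_0,\infty)$ be the union of all analytic intervals. By Proposition 5.2, either $t_0=0$ or $b(t_0+)=0$. As $b$ is nondecreasing, $t_0=t_*$ and $b=0$ on $(0,t_*]$. Applying Proposition 5.2 to the smaller intervals gives (iii), and Lemma 3.1 gives uniqueness.

It remains to show that $R(t,x)=r$ at $x=b(t)>0$. Suppose that $r'=R(t,x)<r$. Then $r'\ge m(t,x)>0$ and $V_{r'}(t,x)=0$, so (3.4) holds at $(t,x)$ for $r'$. But $V_{r'}\ge V_r$, and (3.4) is an equality for $r$. The left side of (3.4) for $r'$ is thus at least $r-r'>0$, a contradiction. □

## 4. Exponential and Poisson rewards

We begin with a statement for all conjugate priors, and then specialize it.

**Proposition 4.1.** *If $\rho$ is constant, then $t_*=0$, $\beta=1/\varphi$, and*
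$$\eta_1=\frac1{\varphi^2}\Big(\frac32\Phi'(c)-\frac1{\sigma^2\varphi}-\frac{\psi'''(0)}{2\sigma^4}\Big).$$

*Proof.* By (3.5) and a change of measure,
$$cV=m-r+\sup_\tau\mathbb E^{t,x}[e^{-c\tau}(r-m(\Xi_\tau));\tau<\infty].$$
Also $m(\Xi_s)\ge x/(t+s)\ge m(1-s/t)$. If $m/t\le c(r-m)$, then $r-m(\Xi_s)\le(r-m)e^{cs}$, and hence $V=0$. Thus $b(t)\ge rct^2/(1+ct)>0$ for all $t>0$.

Next, $\vartheta(s)=\sqrt2\,s/\sigma-\psi'''(0)s^2/(3\sigma^4)+O(s^3)$. With $y=\xi-1/\varphi$, this gives
$$g_1=-y\Big(\frac{y^2}{2\sigma^2}-\frac{\psi'''(0)\,y}{2\sigma^4}+\text{const}\Big).$$
Substitute in (3.8), where the constant cancels. □

In the gamma-exponential model, take $r=1$. Then $\varphi$ is the positive root of $\varphi-\log(1+\varphi)=c$. The scaling $R(t,x)=xR(t,1)$ (Ding and Ryzhov (2016, Theorem 5.1)) shows that one analytic function gives every index:
$$R(t,x)=\frac{x}{b(t)}\quad(t,x>0),\qquad b(t)=t-\frac1\varphi+\frac{1+\varphi}{2\varphi^3t}+O(t^{-2}).$$

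In the gamma-Poisson model, $\varphi$ is the positive root of $r(e^{-\varphi}-1+\varphi)=c$, and
$$b(t)=rt-\frac1\varphi+\frac1{r\varphi^2t}\Big(\frac{3}{2(1-e^{-\varphi})}-\frac1\varphi-\frac12\Big)+O(t^{-2}).$$

For any conjugate prior, the critical mean $b(t)/t$ has second derivative $-2/(\varphi t^3)+O(t^{-4})$. This proves, for large $t$, the concavity that Ding and Ryzhov observed numerically.

In both models, the continuation of $\hat\eta$ can be replaced by a convergent series. Write $\left[{n\atop j}\right]$ for the unsigned Stirling numbers of the first kind.

**Theorem 4.1.** *In the gamma-exponential and gamma-Poisson models, for every sufficiently large $\omega$ there is $T_\omega$ such that*
$$b(t)=rt-\frac1\varphi+\sum_{n=0}^\infty\frac{\sum_{j=0}^n\left[{n\atop j}\right]\omega^{n-j}\eta_{j+1}}{t(t+\omega)\cdots(t+n\omega)},\qquad t>T_\omega .$$
*The outer series converges absolutely.*

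The proof is deferred to the Appendix.

## 5. Theoretical analysis

Section 5.1 constructs the solution for large $t$, and Section 5.2 continues it toward smaller $t$. We write $\|\cdot\|$ for the supremum norm and the associated operator norms. Constants $C$ may change from line to line.

Both parts rely on separating the jumps of size at most $\varepsilon$ from the others:
$$\mathcal A=K_\varepsilon\partial_y+\mathcal A_\varepsilon,\qquad \|K_\varepsilon\|\le\int_{(0,\varepsilon]}z\,\nu(dz),\qquad\|\mathcal A_\varepsilon\|\le2\nu(\varepsilon,\infty). \tag{5.1}$$
Here $\|K_\varepsilon\|\to0$ as $\varepsilon\to0$. The operators $K$, $K_\varepsilon$ and $\mathcal A_\varepsilon$ commute with each other and with $\partial_y$, and the bounds hold on every $C^j$.

### 5.1. Construction for large sample sizes

Let $\mathcal L=\mathcal A-r\partial_y$, so that $\mathcal Le^{-\Phi(q)y}=qe^{-\Phi(q)y}$. The linear part of our problem will be the operator $\Lambda_q:C^1\times\mathbb C\to C^0\times\mathbb C^2$ given by
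$$\Lambda_q(h,\eta)=\big((q-\mathcal L)h,\ \ h(0)+\varphi\eta,\ \ Kh(0)+r\varphi\eta\big).$$
Put $\langle p\rangle=1+|p|$ and $\Sigma_d=\{p\in\mathbb C:\operatorname{dist}(p,[0,\infty))<d\}$.

**Lemma 5.1.** *There are $d,C>0$ such that $\Lambda_{c+p}$ has an inverse that is holomorphic in $p\in\Sigma_d$. If $\Lambda_{c+p}(h,\eta)=(N_0,N_1,N_2)$, then*
$$\langle p\rangle(\|h\|+|\eta|)+\|h'\|\le C\big(\|N_0\|+\langle p\rangle(|N_1|+|N_2|)\big). \tag{5.2}$$

*Proof.* First let $q=c+p\ge c$ be real. For $0\le s\le1$, the operator $\mathcal L_s=s\mathcal A-r\partial_y$ generates a process with no negative jumps. For $h\in C^1$, Dynkin's formula up to the hitting time of $0$ gives
$$\|h\|\le|h(0)|+q^{-1}\|(q-\mathcal L_s)h\| .$$
Choosing $\|K_\varepsilon\|\le r/2$ in (5.1) gives
$$\|h'\|\le C\big(\|(q-\mathcal L_s)h\|+q\|h\|\big).$$
So the maps $h\mapsto((q-\mathcal L_s)h,h(0))$ from $C^1$ to $C^0\times\mathbb C$ are bounded below uniformly in $s$. The map for $s=0$ is onto, by solving a first-order ordinary differential equation. By the method of continuity, so is the map for $s=1$.

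The solutions of $(q-\mathcal L)h=N_0$ are therefore $h=h^0+h(0)e^{-\Phi(q)y}$, where $h^0(0)=0$ and $\|h^0\|\le\|N_0\|/q$. The value of $Ke^{-\Phi(q)y}$ at $0$ is $r-q/\Phi(q)$. Hence the two scalar equations are equivalent to
$$h(0)=\frac{\Phi(q)}q\big(Kh^0(0)+rN_1-N_2\big),\qquad \varphi\eta=N_1-h(0).$$
Concavity of $\Phi$ gives $\Phi(q)/q\le\varphi/c$, and (5.2) follows for $p\ge0$.

Finally, $(\Lambda_{q+\delta}-\Lambda_q)(h,\eta)=(\delta h,0,0)$. A Neumann series extends the inverse and the estimate to complex $|\delta|<d$, with $d$ independent of $q$. □

We now set up the convolution algebras. Let $\Omega$ be either the ray $[0,\infty)$ or an open convex subset of $\Sigma_d$ containing $0$. Consider Banach-space-valued functions $\hat f$ on $\Omega$, strongly measurable in the first case and holomorphic in the second. Define
$$\|f\|_{T,j}=\sup_{p\in\Omega}\int_{[0,p]}\langle s\rangle^j\,\|\hat f(s)\|\,e^{-T|s|}\,|ds| .$$
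These norms are submultiplicative for convolution along segments. The spaces are complete. In the holomorphic case this is because, in polar coordinates, the norm controls local area integrals, and hence local suprema.

We use the notation of Laplace transforms $f(t)=\int_0^\infty e^{-pt}\hat f(p)\,dp$. Thus a product means convolution, $\partial_t$ means multiplication by $-p$, and $1/t$ means the constant function $1$. Factors independent of $t$ act pointwise in $p$. When $\Omega$ is the ray, these are the ordinary operations on functions of $t>T$.

Define
$$g(t,\xi)=-t^{3/2}H(t,rt-\beta+\xi),\qquad \gamma=g-g_0 .$$

**Lemma 5.2.** *For large $t$ and $|\xi|\le1$, the function $\gamma$ is the Laplace transform of a function $\hat\gamma(p,\xi)=\sum_j\hat\gamma_j(p)\xi^j$. The latter is holomorphic in $p$ near $[0,\infty)$ and entire in $\xi$. Its Taylor series at $p=0$ is $\sum_{n\ge1}g_n(\xi)p^{n-1}/(n-1)!$. Moreover,*
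$$\sup_j\|\gamma_j\|_{T,2}\to0\qquad(T\to\infty). \tag{5.3}$$
*This holds for the ray and, for each $P>0$, for some open convex $\Omega\supset[0,P]$.*

*Proof.* Substituting $p=\kappa(\theta)$ on each side of $0$ gives
$$g=t^{3/2}\int_0^\infty e^{-pt}\Delta(p,\xi)\,dp .$$
Since $\Delta$ is an odd analytic function of $\sqrt p$, the function $U=\sqrt p\,\Delta_p$ is holomorphic near $[0,\infty)$ and entire in $\xi$.

The functions $\theta_+$ and $-\theta_-$ are increasing and concave. On $[1,\infty)$ they therefore grow at most linearly, have bounded first derivatives, and have integrable second derivatives. With Assumption 2.1 this gives
$$\int_0^P\sup_{|\xi|\le1}|U_p(p,\xi)|\,dp\le Ce^{CP}. \tag{5.4}$$

As $\Delta(0,\xi)=0$, the function $g/t$ is the Laplace transform of
$$J=(\pi p)^{-1/2}*\Delta_p=\frac1{\sqrt\pi}\int_0^1\frac{U(ps,\xi)}{\sqrt{s(1-s)}}\,ds .$$
Here $J(0,\xi)=g_0(\xi)$. So $\gamma$ is the transform of
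$$\hat\gamma=J_p=\frac1{\sqrt\pi}\int_0^1\sqrt{\frac s{1-s}}\;U_p(ps,\xi)\,ds. \tag{5.5}$$
Termwise integration gives the stated Taylor series. By Fubini's theorem, (5.4) also holds with $\hat\gamma$ in place of $U_p$.

Cauchy's inequality gives $|\hat\gamma_j(p)|\le\sup_{|\xi|\le1}|\hat\gamma(p,\xi)|$. On the ray, (5.3) now follows by dominated convergence. On a thin convex neighborhood of $[0,P]$, it follows from the boundedness of $\hat\gamma$. □

**Proposition 5.1.** *Theorem 3.1(ii) holds, and $T$ can be chosen so that $(T,\infty)$ is an analytic interval.*

*Proof.* **Step 1: flattening the boundary.** We look for a curve $\tilde b=rt-\beta+\eta(t)$ and a function $f(t,y)$, $y\ge0$, which is to equal $t^{3/2}w_x(t,\tilde b+y)$. We impose
$$\begin{aligned}(c-\partial_t-\mathcal L)f&=-\eta'f_y-\tfrac3{2t}f,\\ f(t,0)&=g_\xi,\\ Kf(t,0)&=(c+\tfrac3{2t})g-g_t+rg_\xi .\end{aligned}\tag{5.6}$$
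Here $g$, $\gamma$ and their partial derivatives are evaluated at $(t,\eta(t))$.

Substitute $f=(\varphi\eta-1)e^{-\varphi y}+h$. The terms $\varphi\eta'e^{-\varphi y}$ on the two sides of the first equation cancel, and (5.6) becomes
$$\Lambda_{c-\partial_t}(h,\eta)=(N_0,N_1,N_2), \tag{5.7}$$
where
$$N_0=\eta'(\varphi^2\eta e^{-\varphi y}-h_y)-\tfrac3{2t}f,\qquad N_1=\gamma_\xi,\qquad N_2=c\gamma-\gamma_t+r\gamma_\xi+\tfrac3{2t}g .$$

**Step 2: contraction.** In the variable $p$, equation (5.7) reads
$$(\hat h,\hat\eta)(p)=\Lambda_{c+p}^{-1}(\hat N_0,\hat N_1,\hat N_2)(p). \tag{5.8}$$
Until Step 4, $\hat\eta$ denotes the unknown in this equation. Use the norm $\|h\|_{T,1}+\|h_y\|_{T,0}+\|\eta\|_{T,1}$, and consider the closed ball of radius $\delta\le\frac12$ about $0$.

We have $\|\eta'\|_{T,0}\le\|\eta\|_{T,1}$ and $\|1/t\|_{T,1}\to0$. Thus, in $\|\cdot\|_{T,0}$, the map $N_0$ has size at most $C\delta^2+o(1)$ and Lipschitz constant at most $C\delta+o(1)$ as $T\to\infty$. By (5.3) and submultiplicativity, $N_1$ and $N_2$ have size and Lipschitz constant $o(1)$ in $\|\cdot\|_{T,1}$.

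By (5.2), the right side of (5.8) is therefore a contraction of the ball if we first choose $\delta$ small and then $T$ large. This applies to every $\Omega$ for which (5.3) holds.

Start the iteration at $0$. The iterates are real for $p\ge0$, and their restrictions to $[0,P]$ depend only on the data on $[0,P]$. Hence the fixed point on the ray agrees almost everywhere on $[0,P]$ with the holomorphic fixed point on a neighborhood of $[0,P]$. It is thus analytic along $[0,\infty)$.

**Step 3: identification with the optimal boundary.** Take Laplace transforms of the fixed point on the ray. We obtain a solution of (5.6) for $t>T$, analytic in $t$, for which $\eta$, $\eta'$ and $f(t,\cdot)\in C^1$ are bounded. Increase $T$ so that $\tilde b>0$, and set
$$F(t,y)=g(t,\eta(t))+\int_0^yf(t,y')\,dy' .$$
Then
$$F_t-(c+\tfrac3{2t})F+(K-\tilde b')f=0. \tag{5.9}$$
Indeed, the $y$-derivative of the left side vanishes by the first equation of (5.6). Given the second equation, its vanishing at $y=0$ is equivalent to the third.

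Consequently $\tilde W=e^{-ct}t^{-3/2}F$ satisfies $\tilde W_t=(\tilde b'-K)\tilde W_y$. For fixed $y$ it tends to $0$ as $t\to\infty$. Integrating from infinity shows that $\|\tilde W(t)\|\le Ce^{-ct}$ and that $\tilde W$ is analytic with values in $C^2$.

The function $\tilde w(t,x)=e^{ct}\tilde W(t,x-\tilde b(t))$ solves the second equation of (3.2). On the curve it satisfies $\tilde w=-H$ and $\tilde w_x=-H_x$, and hence also $\tilde w_t=-H_t$. So $(\tilde w+H)/(cZ)$, extended by zero, is a regular solution. By Lemma 3.1, $\tilde b=b$ and $(T,\infty)$ is an analytic interval.

**Step 4: identification of the coefficients.** The Taylor series of the fixed point at $p=0$ gives a formal solution of (5.7) in powers of $1/t$, without constant term. At order $t^{-n}$, equation (5.7) expresses $\Lambda_c$ of the $n$th coefficients through earlier ones. As $\Lambda_c$ is injective, there is only one such formal solution with coefficients in $C^1\times\mathbb C$.

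It remains to check that (3.7) produces one. Let $\mathcal W$ be the first term on the right of (3.6). Then
$$t^{-3/2}\mathcal W=e^{-\varphi\xi}\sum_jP_j(\xi)(-\partial_t)^j\sum_na_nt^{-n-3/2}.$$
Since $(c+p-\mathcal L)e^{-\xi\Phi(c+p)}=0$, this formal series is annihilated by $c-\partial_t-\mathcal L$.

Put $\eta=\sum\eta_nt^{-n}$, $F=\mathcal W(t,\eta+y)$ and $f=F_y$. These series satisfy (5.9). By (3.7), $F(t,0)=g$ and $f(t,0)=g_\xi$, so (5.6) holds formally. The coefficients of $f$ are polynomials times $e^{-\varphi y}$, and its constant term is $-e^{-\varphi y}$. It is therefore the formal solution above, and the fixed point $\hat\eta$ has the asserted Taylor series. □

### 5.2. Continuation to all sample sizes

Throughout this subsection, $(t_0,\infty)$ is an analytic interval with $t_0>0$ and $b(t_0+)>0$. Fix $t_1>t_0$ and let $I=(t_0,t_1]$. The points $(t,b(t))$ with $t\in I$ lie in a compact subset of the open quadrant. Write
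$$v=b',\qquad \zeta=W_{yy},\qquad \bar H=e^{-ct}H .$$
The function $\bar H$ and its derivatives are evaluated at $(t,b(t))$. The free-boundary problem reads
$$W_t=(v-K)W_y,\qquad W(t,0)=-\bar H,\qquad W_y(t,0)=-\bar H_x. \tag{5.10}$$
We shall bound all derivatives uniformly as $t\downarrow t_0$.

**Lemma 5.3.** *Let $\phi:I\to C^1$ be continuously differentiable, with $\phi_t=v\phi_y-\mathcal A\phi+Q$. Then*
$$\|\phi(t)\|\le\max\Big\{\|\phi(t_1)\|,\ \sup_{t\le s\le t_1}|\phi(s,0)|\Big\}+\int_t^{t_1}\|Q(s)\|\,ds .$$

*Proof.* Apply Dynkin's formula to $\phi(t+s,\,y+X_s-b(t+s)+b(t))$. Stop when the first argument reaches $t_1$ or the second reaches $0$. □

**Lemma 5.4.** *On $I$, the function $W$ is analytic with values in every $C^j$, the norm $\|\zeta\|$ is bounded, and $u_{xx}(t,b(t)+)>0$. Both $v$ and $\alpha:=K\zeta(t,0)-\bar H_{tx}$ lie between positive constants, and*
$$v=\frac{K^2\zeta(t,0)+\bar H_{tt}}{\alpha},\qquad \zeta(t,0)=\frac\alpha v-\bar H_{xx}. \tag{5.11}$$

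*Proof.* The ratio $-H_t/H_x$ is the mean of the positive increasing function $\psi(\theta)/\theta$ under the probability density proportional to
$$\theta(\psi'(\theta)-r)\,e^{\theta x-t\psi(\theta)}\rho(\theta).$$
These densities increase with $x$ in the likelihood ratio order, so the ratio increases with $x$.

Along the boundary the ratio equals $r+(\frac3{2t}g-g_t)/g_\xi$. By Section 5.1, this tends to $r$ as $t\to\infty$. Hence there is $v_0>0$ with $-H_t\ge v_0H_x$ on $\{t>t_0,\ x\ge b(t)\}$. By (3.3), $-u_t\ge v_0u_x\ge0$ on that set.

Differentiate (3.2) and use $\nabla u=0$ on the boundary. The one-sided second derivatives there satisfy
$$-u_{tx}=H_x+\int u_x(t,b+z)\,\nu(dz)\ge H_x,$$
$$u_{tt}=-H_t-\int u_t(t,b+z)\,\nu(dz)\ge -v_0u_{tx}.$$
Differentiating $\nabla u=0$ along the boundary gives $u_{tt}=-vu_{tx}$ and $vu_{xx}=-u_{tx}$. Thus $v\ge v_0$ and $u_{xx}>0$.

Now $ce^{-ct}u=e^{-ct}w+\bar H$, and $\partial_t$ acts on $e^{-ct}w$ as $-K\partial_x$. On the boundary, therefore,
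$$ce^{-ct}(-u_{tx},\ u_{tt},\ u_{xx})=\big(\alpha,\ K^2\zeta(t,0)+\bar H_{tt},\ \zeta(t,0)+\bar H_{xx}\big).$$
This proves (5.11) and the lower bound on $\alpha$.

Choose $\|K_\varepsilon\|\le v_0/2$. Then (5.10) and (5.1) give
$$W_y=(v-K_\varepsilon)^{-1}(\partial_t+\mathcal A_\varepsilon)W. \tag{5.12}$$
By induction, $W$ is analytic with values in every $C^j$. Each $\partial_y^jW$ satisfies (5.12) and the first equation of (5.10).

Lemma 5.3 bounds $\|W_y\|$ on $I$. Since $K\zeta=\mathcal AW_y$, we obtain $\alpha\le\frac12v_0\|\zeta\|+C$, and so $|\zeta(t,0)|\le\frac12\|\zeta(t)\|+C$. A second application of Lemma 5.3 bounds $\|\zeta\|$. The upper bounds on $\alpha$ and $v$ follow. □

Let $Y(t)=(t,b(t),\zeta(t))\in\mathbb C^2\times C^0$, with the maximum norm. Call a scalar-, vector- or operator-valued function on $I$ *tame* if it equals $\Psi(Y(t))$, where $\Psi$ is holomorphic and bounded within some fixed distance of $Y(I)$. By Lemma 5.4, $v$, $1/v$ and $1/\alpha$ are tame.

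**Lemma 5.5.** *The norm $\|Y'\|$ is bounded on $I$. There are a tame operator $M$, a tame vector $M^\circ$, a tame linear functional $\ell$ and a tame scalar $\ell^\circ$ such that*
$$\zeta_y=M\zeta_t+M^\circ,\qquad \zeta_t(t,0)=\ell\zeta_t+\ell^\circ,\qquad \|\ell\|\le\tfrac12\quad\text{on }I. \tag{5.13}$$

*Proof.* By (5.12), the first identity holds with $M=(v-K_\varepsilon)^{-1}$ and $M^\circ=M\mathcal A_\varepsilon\zeta$. For all small $\varepsilon$ we have $\|M\|\le2/v_0$.

By (5.11), $\zeta(t,0)$ is a function of $t$, $b$, $K\zeta(t,0)$ and $K^2\zeta(t,0)$. Its four partial derivatives $B_1,\dots,B_4$ are tame and do not depend on $\varepsilon$. Since $K\zeta_t=(v-K)\mathcal A\zeta$, the chain rule gives
$$\zeta_t(t,0)=B_1+B_2v+\big[(B_3+B_4K)(v-K)\mathcal A\zeta\big](t,0). \tag{5.14}$$
Insert $\mathcal A\zeta=K_\varepsilon M\zeta_t+K_\varepsilon M^\circ+\mathcal A_\varepsilon\zeta$. This yields the second identity with $\|\ell\|\le C\|K_\varepsilon\|$, which is at most $\frac12$ for small $\varepsilon$.

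From (5.14) and $v\zeta_y=\zeta_t+\mathcal A\zeta$ we also obtain
$$|\zeta_y(t,0)|\le C(1+\|\mathcal A\zeta\|)\le\tfrac12\|\zeta_y\|+C',$$
using (5.1) once more. Lemma 5.3 now bounds $\|\zeta_y\|$, and hence $\|\zeta_t\|$. □

**Lemma 5.6.** *There is $C$ such that $\|Y^{(n)}(t)\|\le C^nn!$ for all $n\ge1$ and $t\in I$.*

*Proof.* Write $f_{[n]}=\partial_t^nf/n!$ and $A=\sup_I\|Y'\|\ge1$. For $0<\delta_1\le1$ and $L>0$, to be chosen, set
$$\delta(t)=\delta_1e^{-L(t_1-t)},\qquad \mu_n(t)=\frac{\delta(t)^{1-n}}{n^2}\quad(n\ge1).$$
Each $\mu_n$ is nonincreasing in $t$, and for $n\ge2$,
$$\sum_{j=1}^{n-1}\mu_j\mu_{n-j}\le8\delta\mu_n,\qquad \mu_{n-1}\le4\delta\mu_n,\qquad \delta\mu_{n+1}\le\mu_n. \tag{5.15}$$
We prove by induction that
$$\|Y_{[n]}\|\le A\mu_n\quad\text{on }I. \tag{5.16}$$
This is clear for $n=1$. The constants below do not depend on $n$, on $L$, or on $\delta_1$ once it is small.

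Let $n\ge2$, and assume (5.16) for smaller orders. Analyticity at $t_1$ gives $\|Y_{[n]}(t_1)\|\le C_1^n$. If $C_1\delta_1\le\frac12$, it follows that
$$\|Y_{[n]}(t_1)\|\le C\delta_1\mu_n(t_1). \tag{5.17}$$
Suppose that (5.16) holds at order $n$ on some interval $[t,t_1]$. We improve the constant on that interval.

By Cauchy's estimates and polarization, the $j$-linear Taylor coefficients of a bounded holomorphic $\Psi$ at points of $Y(I)$ have norm at most $C^j$. So each of the tame functions $v,M,M^\circ,\ell,\ell^\circ$ satisfies
$$\|\Psi(Y)_{[k]}\|\le\sum_{j=1}^k(CA)^j(8\delta)^{j-1}\mu_k\le C\mu_k,\qquad1\le k\le n, \tag{5.18}$$
for small $\delta_1$. Leibniz's rule in the first identity of (5.13) then gives $\|(\zeta_y)_{[i-1]}\|\le Cn\mu_i$ for $1\le i\le n$.

The function $\zeta_{[n]}$ satisfies the equation of Lemma 5.3 with
$$Q=\sum_{j=1}^nv_{[j]}\,(\zeta_y)_{[n-j]},\qquad \|Q\|\le Cn\sum_{j=1}^n\mu_j\mu_{n+1-j}\le Cn\mu_n .$$
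Therefore
$$\int_t^{t_1}\|Q\|\,ds\le\frac{Cn}{(n-1)L}\,\mu_n(t)\le\frac CL\,\mu_n(t).$$

Taking the coefficient of order $n-1$ in the second identity of (5.13) gives
$$n\zeta_{[n]}(\cdot,0)=n\,\ell\zeta_{[n]}+\sum_{j=1}^{n-1}(n-j)\,\ell_{[j]}\zeta_{[n-j]}+\ell^\circ_{[n-1]} .$$
By (5.15) and (5.18), $|\zeta_{[n]}(\cdot,0)|\le(A/2+C\delta_1)\mu_n$. Also $|b_{[n]}|=|v_{[n-1]}|/n\le C\delta_1\mu_n$. Lemma 5.3 and (5.17) now yield
$$\|Y_{[n]}(t)\|\le\Big(\frac A2+C\delta_1+\frac CL\Big)\mu_n(t).$$

Fix $\delta_1$ small and $L$ large, independently of $n$, so that the bracket is at most $3A/4$. The set of $t$ such that (5.16) holds at order $n$ on $[t,t_1]$ is then nonempty, closed and open in $I$. It is therefore all of $I$, which completes the induction. The lemma follows because $\delta\ge\delta(t_0)>0$. □

**Proposition 5.2.** *Let $(t_0,\infty)$ be an analytic interval with $t_0>0$ and $b(t_0+)>0$. Then it is contained in a strictly larger analytic interval. Moreover, the conclusions of Theorem 3.1(iii) hold for $t>t_0$.*

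*Proof.* By Lemma 5.6, the Taylor series of $Y$ at points of $I$ have radii of convergence bounded away from zero. So $b$ and $\zeta$ have analytic extensions across $t_0$.

Extend $W_y$ and then $W$, as $C^0$-valued analytic functions, by integrating
$$\partial_tW_y=(v-K)\zeta,\qquad \partial_tW=(v-K)W_y .$$
On $I$, the triple $(W,W_y,\zeta)$ belongs to the closed subspace $\{(f,f',f''):f\in C^2\}$ of $(C^0)^3$. By the identity theorem, the extension stays in this subspace and continues to satisfy (5.10). The extended curve is positive near $t_0$.

As in Step 3 of Proposition 5.1, we obtain a regular solution on a larger interval. Lemma 3.1 identifies it with $(b,V)$, so that interval is analytic.

Since $t_1$ was arbitrary, Lemma 5.4 gives $b'>0$ and $V_{xx}(t,b(t)+)>0$ for all $t>t_0$.

For joint analyticity, let $\mathcal D=(v-K_\varepsilon)^{-1}(\partial_t+\mathcal A_\varepsilon)$. This operator commutes with $\partial_y$, so (5.12) gives $\partial_y^nW=\mathcal D^nW$. Near a given $t$, both $W$ and $(v-K_\varepsilon)^{-1}$ are holomorphic and bounded on a disc. Cauchy's estimate on $n$ nested discs gives $\|\mathcal D^nW\|\le(Cn)^n$ on the disc of half the radius. Hence, locally in $t$,
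$$\|\partial_t^j\partial_y^nW\|\le C^{j+n+1}j!\,n! .$$
Thus $W$ is analytic in $(t,y)$ up to $y=0$, and $V=(w+H)/(cZ)$ is analytic up to the boundary. □

## 6. Conclusion

Under Assumption 2.1, the free-boundary problem for the continuous-time Gittins index has one regular solution, and its boundary is determined by the recursion (3.7). Formula (3.9) supplies the exact boundary at large sample sizes, which is where a backward numerical scheme must start.

We have not estimated the thresholds $T$ and $T_\omega$ numerically. Below them, our description of the boundary is by analytic continuation. Priors with atoms, and the difference between the continuous-time and discrete-time indices, are not treated here.

## Appendix. Proof of Theorem 4.1

The passage from a half-strip estimate to a factorial series is classical (see Nörlund (1926)). We prove the estimate and include the short deduction.

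The roots satisfy $\theta_\pm'=1/\kappa'(\theta_\pm)$. In the gamma-exponential and gamma-Poisson models, respectively,
$$\frac1{\kappa'(\theta)}=\frac{1-r\theta}{r^2\theta}\qquad\text{and}\qquad\frac1{\kappa'(\theta)}=\frac1{r(e^\theta-1)} .$$
Both functions are holomorphic and bounded on $\{|\operatorname{Re}\theta|>\varepsilon\}$ for each $\varepsilon>0$. By Cauchy's existence theorem, $\theta_\pm$ extend to discs of a fixed radius about all $p\ge1$, with $|\theta_\pm|\le C\langle p\rangle$.

Since $\rho$ is constant, (5.5) shows that, after decreasing $d$, the function $\hat\gamma$ is holomorphic on $\Sigma_d$ and bounded by $Ce^{C|p|}$ for $|\xi|\le1$. Thus (5.3) holds for $\Omega=\Sigma_d$, and Step 2 of Proposition 5.1 applies on this domain. The mean value inequality on discs of radius $d/2$ then gives
$$|\hat\eta(p)|\le Ce^{C|p|},\qquad p\in\Sigma_{d/2}.$$

For large $\omega$, the map $s\mapsto-\omega^{-1}\log(1-s)$ sends the unit disc into $\Sigma_{d/2}$. Hence
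$$\hat\eta(p)=\sum_{n\ge0}d_n(1-e^{-\omega p})^n,\qquad p\ge0 .$$
Cauchy's estimate on the circle of radius $1-1/n$ gives $d_n=O(n^{C/\omega})$. The identity $(-\log(1-s))^j/j!=\sum_n\left[{n\atop j}\right]s^n/n!$ gives
$$n!\,\omega^nd_n=\sum_{j=0}^n\left[{n\atop j}\right]\omega^{n-j}\eta_{j+1}.$$
Finally,
$$\int_0^\infty e^{-pt}(1-e^{-\omega p})^n\,dp=\frac{n!\,\omega^n}{t(t+\omega)\cdots(t+n\omega)}=O(n^{-t/\omega}).$$
For $t>\max(T,C+\omega)$ we may therefore integrate term by term in (3.9), and the resulting series converges absolutely. □
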